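\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textbf{(\arabic*)},leftmargin=25pt,itemsep=4pt}
\setlist[itemize]{leftmargin=25pt,itemsep=4pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title[High-dimensional lower bounds for SGD]{High-dimensional lower bounds for SGD: Normalization, Clipping and Adaptive Step-sizes}
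\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which adaptive step-sizes allow online SGD on the sphere to learn every polynomial Single Index Model. We consider scalar preconditioners that are functions of the current loss and gradient norm. If the preconditioner depends on the gradient norm in any way, then there is a link that plain SGD learns from $O(n\log n)$ samples, but on which the preconditioned algorithm stays at the equator for a stretched exponential time. This holds for every fixed momentum and every step-size schedule of order at most $1/n$. For normalization and clipping the time is $e^{cn}$. A preconditioner that depends only on the loss fails in the same way unless it turns the quadratic loss into a function of negative type, in which case it learns every polynomial link in polynomial time. We then study normalized SGD, whose dynamics were shown by Jagannath, Jones-McCormick and Sarangian to be universal over increasing links and over even monomials. On the sphere, a guarantee that is uniform in the link holds for all links with at most one turning point, and fails with two. In their unconstrained setting, the link $(s^2-1)^6$ separates plain and normalized SGD exponentially.
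\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent (SGD) is often run with a step-size that reacts to the current sample. Normalization and clipping \cite{PMB} shorten the step when the gradient is large, and the stochastic Polyak step-size \cite{LVLL} uses the loss as well. Such rules leave the direction of each step unchanged, but they can change the direction of the average step. It is therefore natural to ask which of them preserve the ability of SGD to learn.

In the high-dimensional regime, the standard test case is the single index model in dimension $n$. Here online SGD learns every polynomial link from polynomially many samples, with a power of $n$ set by the information exponent \cite{BGJ21}; see \cite{BS} for recent lower bounds. Jagannath, Jones-McCormick and Sarangian \cite{JJS} extended the scaling limits of \cite{BGJ24} to momentum and scalar preconditioners, and applied them to SGD with normalized gradients (SGD-U). For small noise they found one limiting dynamics for all increasing links and another for all even monomials. For monomial links, SGD-U therefore tolerates step-sizes that do not shrink with the degree. They suggest that its advantage persists for more general polynomials, and ask for a systematic comparison of scalar preconditioners. Scaling limits for clipping in least squares were obtained in \cite{MXAP}.

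In fixed dimension, it is known that clipping can bias SGD away from the optimum \cite{CWH,KHS,SSTT}, and there are related negative results for the Polyak step-size \cite{OD}. These examples rely on a failure of interpolation. On the positive side, the bias can be avoided for overparameterized models \cite{LK}, and normalization has optimal worst-case rates under heavy-tailed noise \cite{FDL}. The obstruction studied here is present even when one parameter fits every sample exactly, and it acts at the initialization.

Transforming the labels or changing the loss can also help. Polynomial links have generative exponent at most two \cite{CM,DPLB}, and suitable variants of SGD learn them from nearly linearly many samples \cite{LOSW,TME}. Gradient queries of the absolute loss are as strong as statistical queries for sparse functions \cite{JMS}. Thus the rate $n\log n$ below is not itself the new point. Our main contribution is the converse, which rules out every preconditioner outside an explicit class.

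\subsection{Contributions}

We classify the preconditioners that are functions of the loss and the gradient norm (Theorem~\ref{thm:main}). Each one either learns every polynomial link in polynomial time, or is trapped at the equator by a link that plain SGD learns from $O(n\log n)$ samples. Neither momentum nor an adaptive schedule removes the trap. In particular, \emph{among functions of the gradient norm, only the constants learn every link}. By contrast, dividing by the square root of the loss learns every link from $O(n\log n)$ samples.

We also determine how far the universality of SGD-U extends. On the sphere, phase retrieval has the smallest drift among all links with at most one turning point, so all of these are learned with the same step-size and sample bound. With two turning points the drift can point away from the signal (Proposition~\ref{prop:turning}). Finally, for the unconstrained algorithm of \cite{JJS} we give an explicit link for which normalization raises the sample complexity from $O(n\log n)$ to at least $e^{cn}$ (Proposition~\ref{prop:explicit}).

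\section{Main Result}\label{sec:main}

We first describe the algorithms and then state the classification. The proofs are in the appendices.

Let $v\in\RR^n$ be a unit vector. A \emph{link} is a non-constant polynomial $f$ that does not depend on $n$. The data are i.i.d.\ pairs $Y_\ell=(a_\ell,y_\ell)$ with
\[
a_\ell\sim\cN(0,I_n),\qquad y_\ell=f(a_\ell\cdot v)+\zeta_\ell,\qquad \zeta_\ell\sim\cN(0,\sigma^2),
\]
where $\zeta_\ell$ is independent of $a_\ell$ and $\sigma\ge0$ is fixed. The loss is $L(x,Y)=(y-f(a\cdot x))^2$. We take $x_0$ uniform on the unit sphere and $\pv_0=0$. For a momentum rate $\beta\in[0,1)$ we set
\begin{equation}\label{eq:alg}
\pv_\ell=\beta\pv_{\ell-1}-\delta_\ell\,\eta(x_{\ell-1},Y_\ell)\nabla L(x_{\ell-1},Y_\ell),\qquad
x_\ell=\frac{x_{\ell-1}+\pv_\ell}{\|x_{\ell-1}+\pv_\ell\|}.
\end{equation}
As in \cite{BGJ21}, $\nabla$ is the spherical gradient. The unconstrained algorithm is treated in Section~\ref{sec:unconstrained}. We write $m(x)=x\cdot v/\|x\|$ and $m_\ell=m(x_\ell)$.

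Let $\cF_\ell$ be generated by $x_0,Y_1,\dots,Y_\ell$. We call $(\delta_\ell)$ a \emph{$K$-schedule} if each $\delta_\ell$ is $\cF_{\ell-1}$-measurable and lies in $[0,K/n]$. As $K$ is arbitrary, this covers the critical and subcritical step-sizes of \cite{BGJ24,JJS}. A schedule may depend on the entire past, and even on $v$.

\begin{definition}\label{def:rule}
A \textbf{rule} is a continuous function $\phi:(0,\infty)^2\to(0,\infty)$ whose \emph{response}
\[
\Psi(u,p)=2up\,\phi(u^2,2|up|)\qquad(\Psi=0\text{ if }up=0)
\]
satisfies $|\Psi(u,p)|\le C(1+|u|)^d(1+|p|)$ for some $C,d$. It defines the preconditioner
\[
\eta=\phi\big(L,\|\nabla L\|/\sqrt n\big),
\]
with $\eta\nabla L=0$ when $\nabla L=0$. We denote the arguments of $\phi$ by $(l,g)$.
\end{definition}

The response is the signed size of the step when the residual is $u$ and the slope of the link is $p$. Plain SGD is $\phi=1$. SGD-U is $\phi=1/g$, with response $\sgn(up)$.

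\begin{definition}\label{def:learn}
A rule \textbf{learns $f$ from $O(T_n)$ samples} if for every $\eps>0$ there are $C$ and a constant step-size $\delta=\delta(n)\le C/n$ such that, for $\beta=0$ and all large $n$,
\[
\PP\Big(\max_{\ell\le CT_n}m_\ell\ge1-\eps\ \Big|\ m_0>0\Big)\ge1-\eps .
\]
The link $f$ \textbf{traps} the rule \textbf{with exponent $\theta>0$} if for all $\eps,K>0$ and $\beta\in[0,1)$ there is $c>0$ such that, for all large $n$ and every $K$-schedule,
\begin{equation}\label{eq:trap}
\PP\Big(\max_{\ell\le\exp(cn^\theta)}|m_\ell|\ge\eps\Big)\le\exp(-cn^\theta).
\end{equation}
\end{definition}

If $\phi=\phi(l)$ does not depend on $g$, then $\eta\nabla L$ is the gradient of $\rho(y-f(a\cdot x))$, where $\rho(u)=\int_0^{u^2}\phi(l)\,dl$.

\begin{definition}
A rule is of \textbf{negative type} if it does not depend on $g$ and
\begin{equation}\label{eq:LK}
\rho(u)=\int_{[0,\infty)}\frac{1-\cos\omega u}{\omega^2}\,\mu(d\omega)
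\end{equation}
for a positive measure $\mu$ with $\int(1+\omega^2)^{-1}d\mu<\infty$. At $\omega=0$ the integrand is $u^2/2$.
\end{definition}

Plain SGD is of negative type, with $\mu$ an atom at the origin.

\begin{theorem}\label{thm:main}
Let $\phi$ be a rule and let $\sigma\ge0$.
\begin{enumerate}
\item If $\phi$ is not of negative type, then there is an even link $f$ that traps $\phi$ with some exponent $\theta>0$, while plain SGD learns $f$ from $O(n\log n)$ samples. If the response is bounded, then $\theta=1$.
\item If $\phi$ is of negative type, then for every link $f$ there is $k$ such that $\phi$ learns $f$ from $O(n^k)$ samples. If $\mu$ has support $[0,\infty)$, then $\phi$ learns every link from $O(n\log n)$ samples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The reason that the gradient norm cannot be used is as follows. A fine sawtooth in the link is almost invisible to the population loss. Its slopes average to zero, so a response that is linear in the slope ignores it. Any other response has a non-zero average over some asymmetric sawtooth, and reversing the teeth reverses the sign. We combine this with a narrow spike in the link. The spike gives a useful drift of second order in its width, whereas its interaction with the sawtooth is of first order.
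\end{remark}

\section{Examples}

We apply the theorem to some common rules, and then examine SGD-U on the sphere and in $\RR^n$.

\subsection{Common Preconditioners}

\begin{proposition}\label{prop:rules}
For every $\sigma\ge0$ the following hold.
\begin{enumerate}
\item Normalization $\phi=1/g$, and clipping $\phi=\min(1,g_0/g)$ at any level $g_0>0$, are each trapped with exponent $1$ by some link.
\item The capped Polyak rule $\min(1,l/g^2)$, the Huber rule $\min(1,l^{-1/2})$, and the powers $l^{r/2-1}$ with $r>2$ are each trapped by some link.
\item The pseudo-Huber rule $(1+l)^{-1/2}$ and the powers $l^{r/2-1}$ with $1\le r<2$ learn every link from $O(n\log n)$ samples.
\end{enumerate}
\end{proposition}

The powers correspond to the losses $|u|^r$, so the quadratic loss lies exactly on the boundary. The Huber loss and its usual smoothing lie on opposite sides. The case $r=1$ gives a simple repair of SGD-U: divide by $\sqrt L$ in place of $\|\nabla L\|/\sqrt n$.

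\subsection{Turning Points and the Universality of SGD-U}

A \emph{turning point} of $f$ is a point at which $f'$ changes sign. The links in \cite[Propositions 3.9 and 3.10]{JJS}, namely increasing functions and even monomials, have at most one. Let $\EE_m$ denote expectation over standard Gaussians $s,t$ with correlation $m$ and an independent noise variable $\zeta$. The population drift of the overlap is
\begin{equation}\label{eq:D}
D(m)=\EE_m\big[\Psi\big(f(t)-f(s)+\zeta,\,f'(s)\big)(t-ms)\big].
\end{equation}

\begin{proposition}\label{prop:turning}
Consider SGD-U with $\sigma=0$.
\begin{enumerate}
\item If $f$ has at most one turning point, then for $0\le m<1$,
\begin{equation}\label{eq:extremal}
D(m)\ge\frac{1-m^2}{\sqrt\pi}\left(\frac1{\sqrt{1-m}}-\frac1{\sqrt{1+m}}\right),
\end{equation}
with equality if and only if $f$ is even. SGD-U learns $f$ from $O(n\log n)$ samples, and the step-size and all constants can be chosen independently of $f$.
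\item There is an odd link with exactly two turning points for which $D(0)<0$. For this link, \eqref{eq:trap} holds with $\theta=1$ and with $m_\ell$ in place of $|m_\ell|$.
\end{enumerate}
\end{proposition}

The bound in (2) is one-sided because the drift points towards $-v$. Since the link is odd, $-v$ predicts the negative of every label.

\subsection{The Unconstrained Dynamics}\label{sec:unconstrained}

We now use the Euclidean gradient in \eqref{eq:alg} and set $x_\ell=x_{\ell-1}+\pv_\ell$, as in \cite{JJS}. Definition~\ref{def:learn} is unchanged, and our $m_\ell$ is the ratio denoted $m/R$ there. Call a rule \emph{saturating} if $\phi=\phi(g)$, $g\phi(g)\le1$, and $g\phi(g)\to1$ as $g\to\infty$. This includes SGD-U and, after rescaling the step-size, clipping at any level.

\begin{proposition}\label{prop:explicit}
Consider the unconstrained dynamics with $\sigma\ge0$ and $f(s)=A(s^2-1)^6$.
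\begin{enumerate}
\item For every $A>0$, plain SGD learns $f$ from $O(n\log n)$ samples.
\item Every saturating rule $\phi$ is trapped by $f$ with exponent $1$ once $A\ge A_0(\phi,\sigma)$. For SGD-U with $\sigma=0$ this holds for every $A>0$.
\end{enumerate}
\end{proposition}

Without noise, SGD-U has the same iterates for $(s^2-1)^6$ and $(s^2-1)^2$. It is therefore trapped already by the quartic double well. The higher power is used only for part (1).

\section{Concluding Remarks}

The advantage of normalization found in \cite{JJS} does not extend to general polynomial links from a random start, and on the sphere no other use of the current gradient norm is safe for all links. The safe rules are exactly those of negative type.

Our classification concerns spherical dynamics with one sample per step and step-sizes of order at most $1/n$. The link in Theorem~\ref{thm:main}(1) comes from an approximation argument that gives no bound on its degree. It would be interesting to find the least degree that traps a given rule, and to learn how this degree grows with the batch size.

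\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\lesssim$ for inequalities up to constants that do not depend on $n$, the time or the schedule. The standard Gaussian density is $\gamma$.

Put $G=-\eta\nabla L$. At a point $x$ of the sphere, let $s=a\cdot x$, $t=a\cdot v$, $\chi=\|a-sx\|/\sqrt n$ and $\bv=(a-sx)/\chi$. Then
\begin{equation}\label{eq:G}
G=\psi\,\bv,\qquad \psi=\Psi\big(f(t)-f(s)+\zeta,\ \chi f'(s)\big).
\end{equation}
We use three facts about this representation.
\begin{itemize}
\item We have $\|\bv\|=\sqrt n$. For fixed $e$, the variable $\bv\cdot e$ has sub-Gaussian norm $\lesssim\|e\|$, since $\bv$ is uniform on a sphere \cite[Theorem 3.4.6]{Ver}.
\item The variable $|\psi|$ is bounded by a polynomial in $|s|,|t|,|\zeta|,\chi$. Hence each of its moments is bounded, and $\PP(|\psi|>n^{1/10})\le\exp(-n^{\theta_0})$ for some $\theta_0\in(0,1/2)$ and all large $n$.
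\item We have $\EE[G\cdot v]-D(m(x))\to0$, uniformly for $m(x)$ in compact subsets of $(-1,1)$. Indeed, if $m(x)\to m$ as $n\to\infty$, then $(s,t,\zeta,\chi)$ converges in law with $\chi\to1$. The integrand is continuous almost everywhere for the limit law, and is uniformly integrable.
\end{itemize}

Let $\bar\Psi(u,p)=\EE\Psi(u+\zeta,p)$. Like $\Psi$, this function is odd in each variable, is continuous off the axes, and obeys the growth bound of Definition~\ref{def:rule}. The density of $(s,t)$ is
\begin{equation}\label{eq:density}
\gamma_m(s,t)=\frac1{2\pi\sqrt{1-m^2}}\exp\left(-\frac{(s+t)^2}{4(1+m)}-\frac{(s-t)^2}{4(1-m)}\right).
\end{equation}
It is smooth in $m$, with $\partial_m\gamma_m=st\,\gamma_0$ at $m=0$. Thus $D$ is smooth on $(-1,1)$. For even $f$ we get $D(0)=0$ and
\begin{equation}\label{eq:kappa}
D'(0)=\kappa(f):=\EE_0\big[\bar\Psi\big(f(t)-f(s),f'(s)\big)\,s\,(t^2-1)\big].
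\end{equation}

Call an even link \emph{bad} if $\kappa(f)<0$ and $\EE[f(t)(t^2-1)]\ne0$. The first three lemmas concern the drift.

\begin{lemma}\label{lem:saw}
If $\phi$ depends on $g$, then a bad link exists.
\end{lemma}

\begin{lemma}\label{lem:type}
If $\phi$ does not depend on $g$ and is not of negative type, then a bad link exists.
\end{lemma}

\begin{lemma}\label{lem:positive}
Let $\phi$ be of negative type and let $f$ be a link. Then, for $|m|<1$,
\[
\EE[G\cdot v]=D(m)=(1-m^2)\sum_{j\ge1}j\alpha_jm^{j-1},
\]
where $\alpha_j\ge0$ and $0<\sum_j\alpha_j<\infty$. If $\mu$ has support $[0,\infty)$, then $\alpha_2>0$. For plain SGD, $\alpha_2=\EE[f(t)(t^2-1)]^2$.
\end{lemma}

The next two lemmas pass from the drift to the algorithm. The second follows the drift and martingale method of \cite{BGJ21}.

\begin{lemma}\label{lem:trap}
Suppose that $0<u<\eps<1/2$ and $D(u)<0$. Then for all $K$ and $\beta$, the bound \eqref{eq:trap} holds with $m_\ell$ in place of $|m_\ell|$. Here $\theta=1$ if $\Psi$ is bounded, and $\theta=\theta_0$ otherwise.
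\end{lemma}

\begin{lemma}\label{lem:escape}
Fix an integer $k\ge2$, $\eps\in(0,1)$ and $c_0,C_0>0$. Let $\delta=cn^{-k/2}$ with $c>0$ small enough, and let $\tau$ be a stopping time. Suppose that on $\{\ell\le\tau,\ 0<m_{\ell-1}<1-\eps\}$,
\begin{equation}\label{eq:escape}
\begin{aligned}
\EE[m_\ell-m_{\ell-1}\mid\cF_{\ell-1}]&\ge\delta\big(c_0m_{\ell-1}^{k-1}-C_0\delta n\,m_{\ell-1}-C_0n^{-k/2}\big),\\
\EE[(m_\ell-m_{\ell-1})^2\mid\cF_{\ell-1}]&\le C_0\delta^2 .
\end{aligned}
\end{equation}
Let $T_n=n\log n$ if $k=2$, and $T_n=n^{k-1}$ otherwise. Then for large $n$, given $m_0>0$, with probability at least $1-\eps$ there is $\ell\le CT_n$ with $m_\ell\ge1-\eps$ or $\ell=\tau$. The constants depend only on $k,\eps,c_0,C_0,c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\beta=0$, one step maps $m$ to $m'=(m+\delta G\cdot v)/(1+\delta^2\|G\|^2)^{1/2}$. Hence
\begin{equation}\label{eq:step}
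|m'-m-\delta\,G\cdot v|\le\tfrac12\delta^2n\psi^2\big(|m|+\delta|G\cdot v|\big).
\end{equation}
Let $\phi$ be of negative type. In Lemma~\ref{lem:positive}, choose $j$ with $\alpha_j>0$ and put $k=\max(j,2)$. Then $\EE[G\cdot v]\ge\eps\alpha_jm^{k-1}$ on $(0,1-\eps)$. Since $\delta n\le1$ and $\delta^2n\le n^{-k/2}$, the bound \eqref{eq:step} gives \eqref{eq:escape} with $\tau=\infty$. We may take $k=2$ whenever $\alpha_2>0$. This proves (2).

If $\phi$ is not of negative type, Lemma~\ref{lem:saw} or Lemma~\ref{lem:type} gives a bad link $f$. For plain SGD it has $\alpha_2>0$, so it is learned from $O(n\log n)$ samples. For $\phi$, \eqref{eq:kappa} gives $D(u)<0$ for all small $u>0$, so Lemma~\ref{lem:trap} bounds $m_\ell$ from above. As $f$ is even, the data are unchanged when $v$ is replaced by $-v$. The same lemma therefore bounds $-m_\ell$. This proves (1).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:saw}}

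Since $\Psi(u,p)/p=2u\,\phi(u^2,2|up|)$, there are $p_1,p_2>0$ such that $u\mapsto\Psi(u,p_1)/p_1-\Psi(u,p_2)/p_2$ is non-zero on some interval. Gaussian convolution is injective on functions of polynomial growth. Hence
\[
J(u)=\frac{p_2\,\bar\Psi(u,p_1)+p_1\,\bar\Psi(u,-p_2)}{p_1+p_2}
\]
is not identically zero. It is odd, locally bounded and continuous away from $0$. So there is $H>0$ with $\bar J:=H^{-1}\int_0^HJ\ne0$. Exchanging $p_1$ and $p_2$ changes the sign of $J$, and we may assume that $\bar J<0$.

Let $r\in(0,1)$ be rational, let $I=[2-r,2+r]$, and let $N$ be a positive integer for which $Nr$ is an integer. We define an even, bounded, Lipschitz function $f$ by its values on $[0,\infty)$. On $I$ it is the spike
\[
f(s)=H\big(1-|s-2|/r\big).
\]
On each remaining cell $[j/N,(j+1)/N]$, it rises from $0$ with slope $p_1$ and then returns to $0$ with slope $-p_2$. With $w_1(s)=s\gamma(s)$ and $w_2(t)=(t^2-1)\gamma(t)$, symmetry gives
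\[
\frac{\kappa(f)}4=\int_0^\infty\!\!\int_0^\infty\bar\Psi\big(f(t)-f(s),f'(s)\big)\,w_1(s)w_2(t)\,ds\,dt .
\]
Note that $\int_0^\infty w_1=\gamma(0)$, $\int_0^\infty w_2=0$ and $w_2(2)>0$. We fix $r$, let $N\to\infty$, and split the integral into three parts. The factor $\bar\Psi$ is bounded uniformly in $N$.

\emph{The part $s,t\notin I$.} If $s$ and $t$ are independent and uniform on two cells, then $f(s)$ and $f(t)$ are i.i.d.\ uniform variables, independent of $f'(s)$. Since $\bar\Psi$ is odd in its first variable, its integral over each product of cells is zero. The cell averages of $w_1$ and $w_2$ converge to these functions in $L^1$. So this part tends to $0$.

\emph{The part $s\notin I$, $t\in I$.} Here $f(s)\to0$ uniformly, and $f(t)>0$ in the interior of $I$. The average of $\bar\Psi(f(t),f'(s))$ over a cell in $s$ is $J(f(t))$. So this part tends to
\[
\int_{[0,\infty)\setminus I}w_1(s)\,ds\int_IJ(f(t))w_2(t)\,dt=2r\,\gamma(0)w_2(2)\bar J+O(r^2).
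\]

\emph{The part $s\in I$.} Using $\int_0^\infty w_2=0$, this part tends to $\int_Iw_1(s)Q(f(s),f'(s))\,ds$, where
\[
Q(y,p)=\int_I\big[\bar\Psi(f(t)-y,p)-\bar\Psi(-y,p)\big]w_2(t)\,dt .
\]
The function $Q$ is odd in $p$. For $0\le y\le H$ we have $|Q(y,H/r)|\le Cr(1+H/r)$, which is bounded uniformly in $r$. Pairing the two sides of the spike, the limit equals
\[
\int_0^r\big[w_1(2-u)-w_1(2+u)\big]\,Q\big(H(1-u/r),H/r\big)\,du=O(r^2).
\]

Thus $\kappa(f)<0$ if we first take $r$ small and then $N$ large.

It remains to replace $f$ by a polynomial. Polynomials are dense in the Gaussian Sobolev space $W^{1,q}(\gamma)$ for every $q\in(1,\infty)$ \cite[Chapter 5]{Bog}. Fix $q$ large and choose polynomials $P_j\to f$ in this space. By symmetrizing, we may take them even. By adding vanishing multiples of $s^2$, we may assume $\EE[P_j(t)(t^2-1)]\ne0$. Along a subsequence, $P_j\to f$ and $P_j'\to f'$ almost everywhere. Almost surely $(f(t)-f(s))f'(s)\ne0$, so the integrands in \eqref{eq:kappa} converge almost surely. They are uniformly integrable by the growth bound. Hence $\kappa(P_j)\to\kappa(f)<0$. \qed

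\subsection{Proof of Lemma~\ref{lem:type}}

We use the classical theorem of von Neumann and Schoenberg \cite{vNS}, which is the real case of the L\'evy--Khintchine formula. A continuous even function $\rho$ with $\rho(0)=0$ has the form \eqref{eq:LK} if and only if $\sum_{i,j}c_ic_j\rho(y_i-y_j)\le0$ for all finite real families $(c_i),(y_i)$ with $\sum_ic_i=0$.

Put $\bar\rho(u)=\EE\rho(u+\zeta)-\EE\rho(\zeta)$, so that $\bar\Psi(u,p)=\bar\rho'(u)p$ for $u\neq0$. We first show that $\bar\rho$ is not of the form \eqref{eq:LK}. If it were, then $\widehat{\bar\rho''}=e^{-\sigma^2\omega^2/2}\widehat{\rho''}$ would be a positive measure. The tempered distribution $\widehat{\rho''}$ would then be positive as well. So $\rho''$ would be the cosine transform of a positive tempered measure $\mu$ on $[0,\infty)$. Smoothing and integrating twice would give, for $h>0$ and $t\sim\cN(0,1)$,
\[
\EE\rho(u+ht)-\EE\rho(ht)=\int\frac{1-\cos\omega u}{\omega^2}\,e^{-h^2\omega^2/2}\mu(d\omega).
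\]
Letting $h\downarrow0$ in the finite inequalities above would show that $\phi$ is of negative type, a contradiction.

Hence there are $c_i,y_i$ with $\sum_ic_i=0$ and $\sum_{i,j}c_ic_j\bar\rho(y_i-y_j)>0$. For an even link $f$, Gaussian integration by parts in $s$ turns \eqref{eq:kappa} into
\begin{equation}\label{eq:form}
\kappa(f)=-\EE_0\big[\bar\rho(f(t)-f(s))(s^2-1)(t^2-1)\big].
\end{equation}
The right side is a continuous functional of $f\in L^q(\gamma)$ for large $q$.

The density $w_2(t)=(t^2-1)\gamma(t)$ takes both signs. So for small $h>0$ there are disjoint symmetric sets $E_i\subset\RR$ with $\int_{E_i}w_2=hc_i$. The integral of $w_2$ over the complement of their union is zero. For $f=\sum_iy_i\mathbf 1_{E_i}$, the right side of \eqref{eq:form} therefore equals
\[
-h^2\sum_{i,j}c_ic_j\bar\rho(y_i-y_j)<0 .
\]
Approximate this $f$ in $L^q(\gamma)$ by an even polynomial, and add a small multiple of $s^2$ if needed. The result is a bad link. \qed

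\subsection{Proof of Lemma~\ref{lem:positive}}

Since $\Psi$ is linear in $p$, the factor $\chi$ cancels in \eqref{eq:G}, and $\EE[G\cdot v]=D(m)$ exactly. Define $\bar\rho$ as above and let $\Phi(m)=\EE_m\bar\rho(f(t)-f(s))$. Write $s=mt+\sqrt{1-m^2}\,w$ with $w$ independent of $t$. Then $\partial_ms=(t-ms)/(1-m^2)$, so $D(m)=-(1-m^2)\Phi'(m)$.

The function $\bar\rho$ has the form \eqref{eq:LK} with measure $\bar\mu=e^{-\sigma^2\omega^2/2}\mu$. Let $F_\omega=(e^{i\omega f}-1)/(i\omega)$ and $F_0=f$. Then
\[
\bar\rho(f(t)-f(s))=\frac12\int|F_\omega(t)-F_\omega(s)|^2\,\bar\mu(d\omega).
\]
Expanding $F_\omega$ in the orthonormal Hermite polynomials $\mathrm{he}_j$ gives
\[
\Phi(m)=\sum_{j\ge1}\alpha_j(1-m^j),\qquad \alpha_j=\int\big|\EE[F_\omega(t)\mathrm{he}_j(t)]\big|^2\,\bar\mu(d\omega).
\]
The sum $\sum_j\alpha_j=\Phi(0)$ is finite. It is positive because $\bar\mu\ne0$ and no $F_\omega$ is constant. For plain SGD, $\bar\mu$ is an atom of mass $2$ at the origin, which gives the stated value of $\alpha_2$.

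Suppose that $\mu$ has full support and $\alpha_2=0$. By continuity and conjugation, $\EE[e^{i\omega f(t)}(t^2-1)]=0$ for all real $\omega$. So the image of the signed measure $(t^2-1)\gamma(t)\,dt$ under $f$ is zero. However, it gives positive mass to $\{y:|y|>\max_{[-1,1]}|f|\}$, a contradiction. This last step is the thresholding argument of \cite{CM}. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}

We need an elementary bound on crossing a band against the drift.

\begin{lemma}\label{lem:band}
Let $\alpha,K,B>0$ and $u\in\RR$. Let $h_\ell\in[0,K/n]$ be predictable, and let $\xi_\ell$ be adapted with $\EE[e^{\lambda\xi_\ell}\mid\cF_{\ell-1}]\le e^{\lambda^2B^2}$ for all $\lambda>0$. Let $\tau$ be a stopping time and let $X$ be a process with $|X_\ell-X_{\ell-1}|\le\alpha$ for $\ell\le\tau$. Suppose that
\begin{equation}\label{eq:band}
X_j-X_i\le\alpha+\sum_{i<\ell\le j}h_\ell(\xi_\ell-\alpha)
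\end{equation}
whenever $i<j\le\tau$ and $X_i,\dots,X_{j-1}\in[u,u+4\alpha]$. Then
\[
\PP\Big(X_0<u,\ \max_{\ell\le T\wedge\tau}X_\ell>u+4\alpha\Big)\le T\exp\big(-\alpha^2n/(KB^2)\big).
\]
\end{lemma}

\begin{proof}
Let $j$ be the first time that $X$ exceeds $u+4\alpha$, and let $i-1$ be the last earlier time at which it is below $u$. Then $X_i<u+\alpha$, so the sum in \eqref{eq:band} exceeds $\alpha$. Put $\lambda=\alpha n/(KB^2)$, so that $\lambda^2h_\ell^2B^2\le\lambda\alpha h_\ell$. For fixed $i$, the exponential of $\lambda$ times the sum is a supermartingale in $j$. It ever exceeds $e^{\lambda\alpha}$ with probability at most $e^{-\lambda\alpha}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $B=1+\sup|\Psi|$ if this is finite, and $B=n^{1/10}$ otherwise. In the second case replace $\psi$ by $\psi\mathbf 1_{|\psi|\le B}$ in every step, keeping the same variables $\delta_\ell$. This alters the first $T$ steps with probability at most $T\exp(-n^{\theta_0})$, and it changes $\EE[G\cdot v]$ by $o(1)$. We may thus assume that the vector $G_\ell$ used at step $\ell$ satisfies $\|G_\ell\|\le B\sqrt n$. It follows that
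\begin{equation}\label{eq:p}
\|\pv_\ell\|\le B\sqrt n\sum_{j\le\ell}\beta^{\ell-j}\delta_j\lesssim\frac B{\sqrt n},\qquad\|x_\ell-x_{\ell-1}\|\le2\|\pv_\ell\| .
\end{equation}
Since $G_j\perp x_{j-1}$,
\[
|x_{\ell-1}\cdot\pv_\ell|\le\sum_{j\le\ell}\beta^{\ell-j}\delta_j\|G_j\|\,\|x_{\ell-1}-x_{j-1}\|\lesssim\frac{B^2}n .
\]
Hence $N_\ell=\|x_{\ell-1}+\pv_\ell\|$ satisfies $|N_\ell-1|\lesssim B^2/n$.

We use the standard auxiliary sequence for momentum methods (see \cite{GFJ}), namely $z_\ell=x_\ell+\frac\beta{1-\beta}\pv_\ell$. It satisfies $\|z_\ell-x_\ell\|\lesssim B/\sqrt n$. With $h_\ell=\delta_\ell/(1-\beta)$, the update \eqref{eq:alg} becomes
\[
N_\ell z_\ell=z_{\ell-1}+h_\ell G_\ell+e_\ell,\qquad e_\ell=\frac\beta{1-\beta}(N_\ell-1)\pv_\ell .
\]
By \eqref{eq:p}, for all $i<j$,
\begin{equation}\label{eq:e}
\sum_{i<\ell\le j}\|e_\ell\|\lesssim\frac{B^3}{\sqrt n}\Big(\frac1n+\sum_{i<\ell\le j}h_\ell\Big).
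\end{equation}

Put $X_\ell=m(z_\ell)$. Then $X_\ell-m_\ell$ and $X_\ell-X_{\ell-1}$ are uniformly $o(1)$. The function $m$ is invariant under dilations, has bounded derivatives near the unit sphere, and satisfies
\[
\nabla^2m(z)[G,G]=-\frac{m(z)\|G\|^2}{\|z\|^2}-\frac{2(G\cdot v)(G\cdot z)}{\|z\|^3}+\frac{3m(z)(G\cdot z)^2}{\|z\|^4}.
\]
The first term is non-positive when $m(z)\ge0$. For the other two, note that
\[
|G_\ell\cdot z_{\ell-1}|=|G_\ell\cdot(z_{\ell-1}-x_{\ell-1})|\lesssim B^2 .
\]
So when $X_{\ell-1}\ge0$, Taylor's theorem with third-order remainder gives
\begin{equation}\label{eq:X}
X_\ell-X_{\ell-1}\le h_\ell W_\ell+Ch_\ell B^3n^{-1/2}+C\|e_\ell\|,\qquad W_\ell=G_\ell\cdot\nabla m(z_{\ell-1}).
\end{equation}

Given $\cF_{\ell-1}$, the variable $\xi_\ell=W_\ell-\EE[W_\ell\mid\cF_{\ell-1}]$ has sub-Gaussian norm $\lesssim B$. Moreover, $G_\ell\cdot\nabla m(x_{\ell-1})=G_\ell\cdot v$, so
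\[
\EE[W_\ell\mid\cF_{\ell-1}]=\EE[G_\ell\cdot v\mid\cF_{\ell-1}]+O(B^2/\sqrt n)=D(m_{\ell-1})+o(1)
\]
when $|m_{\ell-1}|\le1/2$. Choose $\alpha>0$ so small that $u+5\alpha<\eps$ and $D\le-3\alpha$ on $[u-\alpha,u+5\alpha]$. Since $B^3/\sqrt n\to0$, the bounds \eqref{eq:e} and \eqref{eq:X} give \eqref{eq:band} for large $n$. Also $\PP(m_0\ge u)\le e^{-c'n}$. By Lemma~\ref{lem:band}, the truncated process reaches $m_\ell\ge\eps$ by time $T$ with probability at most $e^{-c'n}+Te^{-c'n/B^2}$. Take $T=\exp(cn^\theta)$ with $c$ small.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

Choose $w>0$ such that $\PP(m_0\ge w/\sqrt n\mid m_0>0)\ge1-\eps/2$ for large $n$. For small $c$ and large $n$, the drift in \eqref{eq:escape} is at least $\frac12c_0\delta m_{\ell-1}^{k-1}$ whenever $m_{\ell-1}\ge w/(2\sqrt n)$.

Suppose that at some stopping time the overlap is $y\in[w/\sqrt n,1-\eps)$. Run the process until it leaves the interval $(y/2,\min(2y,1-\eps))$, or $\tau$ occurs, or
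\[
S_y=\lceil2^{k+1}y^{2-k}/(c_0\delta)\rceil
\]
steps have passed. By Doob's inequality, the martingale part stays below $y/2$ in absolute value, except with probability at most $4C_0\delta^2S_y/y^2\lesssim\delta y^{-k}$. The drift is positive, and over $S_y$ steps it would add up to at least $2y$. Outside the exceptional event, the stage therefore ends at $\tau$ or with an exit through the upper end.

We repeat this argument. Stage $j\ge0$ starts from $y\ge2^jw/\sqrt n$, so there are $O(\log n)$ stages. The failure probabilities sum to $O(cw^{-k})$, which is below $\eps/2$ for small $c$. The durations sum to $O(T_n)$. \qed

\section{Proofs for the Examples on the Sphere}

\subsection{Proof of Proposition~\ref{prop:rules}}

All the listed functions satisfy Definition~\ref{def:rule}. Normalization, clipping and the Polyak rule depend on $g$, and the first two have bounded response. For the Huber rule, $\rho''=2\cdot\mathbf 1_{[-1,1]}$ has a Fourier transform that changes sign, which \eqref{eq:LK} does not allow. For the powers, $\rho$ is a multiple of $|u|^r$. Since \eqref{eq:LK} implies $\rho(2u)\le4\rho(u)$, it fails for $r>2$.

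For $1\le r<2$, scaling shows that \eqref{eq:LK} holds with $\mu$ a multiple of $\omega^{1-r}d\omega$. For the pseudo-Huber rule, $\rho''=2(1+u^2)^{-3/2}$ is a positive mixture of the functions $e^{-\lambda u^2}$. Its Fourier transform is thus strictly positive. In each case Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Proposition~\ref{prop:turning}}

Here $\psi=\sgn(f'(s)(f(t)-f(s)))$. Given $s$, the variable $t-ms$ is centered Gaussian with variance $1-m^2$. So for any measurable function $b$,
\begin{equation}\label{eq:sign}
\EE_m[(t-ms)\sgn(t-b(s))]=2(1-m^2)\int\gamma_m(s,b(s))\,ds .
\end{equation}
For $b(s)=s$ the right side is $(1-m^2)/\sqrt{\pi(1-m)}$.

\begin{proof}[Proof of (1)]
If $f$ has no turning point, then $\psi=\sgn(t-s)$ almost surely, and \eqref{eq:extremal} is strict.

Suppose that $f$ has one turning point $s_0$. Let $s^*$ be the point on the other side of $s_0$ with $f(s^*)=f(s)$, and let $s_0^*=s_0$. The map $s\mapsto s^*$ is a continuous decreasing involution of $\RR$. Checking the three intervals into which $s$ and $s^*$ divide the $t$-axis gives
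\[
\psi=\sgn(t-s)-\sgn(t-s^*)+\sgn(s-s_0)
\]
almost surely. The last term depends only on $s$ and does not contribute to $D$. By \eqref{eq:sign},
\[
\frac{D(m)}{1-m^2}=\frac1{\sqrt{\pi(1-m)}}-2\int\gamma_m(s,s^*)\,ds .
\]
Since $\gamma_m$ is symmetric, the substitution $s\mapsto s^*$ shows that the last integral also equals the Stieltjes integral $\int\gamma_m(s,s^*)\,d(-s^*)$. The variable $w=s-s^*$ increases continuously from $-\infty$ to $\infty$. By \eqref{eq:density},
\[
2\int\gamma_m(s,s^*)\,ds=\int\gamma_m(s,s^*)\,d(s-s^*)\le\int_\RR\frac{e^{-w^2/(4(1-m))}}{2\pi\sqrt{1-m^2}}\,dw=\frac1{\sqrt{\pi(1+m)}} .
\]
Equality holds exactly when $s^*=-s$ for all $s$, that is, when $f$ is even. This proves \eqref{eq:extremal}, which implies $D(m)\ge m(1-m^2)/\sqrt\pi$.

For finite $n$, put $w=(t-ms)/\sqrt{1-m^2}$. Then $n\chi^2=w^2+Z$, where $Z$ is chi-squared with $n-2$ degrees of freedom and is independent of $(s,t)$. We have $\EE\sqrt{n/Z}=1+O(1/n)$ and $0\le Z^{-1/2}-(Z+w^2)^{-1/2}\le w^2Z^{-3/2}$. Hence
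\[
\EE[\chi^{-1}\mid s,t]=1+O\big((1+w^2)/n\big).
\]
Since $|\psi|\le1$, it follows that $\EE[G\cdot v]=D(m)+O(1/n)$ with an absolute constant. Now \eqref{eq:step} gives \eqref{eq:escape} with $k=2$ and with constants independent of $f$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $f_r(s)=-s/(s^2+r^2)$, so that $f_r'(s)=(s^2-r^2)/(s^2+r^2)^2$. As $r\downarrow0$, the corresponding $\psi$ converges almost surely to
\[
\sgn(1/s-1/t)=\sgn(t-s)+\sgn(s)-\sgn(t).
\]
So $D(0)=\EE_0[\psi t]$ tends to $1/\sqrt\pi-\sqrt{2/\pi}<0$. Fix $r$ for which $D(0)<0$.

Choose non-zero even polynomials $Q_j\to1/(s^2+r^2)$ locally uniformly, and define $P_j$ by $P_j(0)=0$ and $P_j'=(s^2-r^2)Q_j^2$. Each $P_j$ is odd and has exactly two turning points. Moreover $P_j\to f_r$ and $P_j'\to f_r'$ pointwise. By dominated convergence, $D(0)<0$ for the link $P_j$ when $j$ is large. Then $D(u)<0$ for all small $u>0$, and Lemma~\ref{lem:trap} applies.
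\end{proof}

\section{Proofs for the Unconstrained Dynamics}

Write $R=\|x\|$ and $s=a\cdot x/R$. The representation \eqref{eq:G} now holds with $\chi=\|a\|/\sqrt n$ and $\bv=a/\chi$, and with $f(Rs),f'(Rs)$ in place of $f(s),f'(s)$. The bounds on $\bv$ and $\psi$ hold uniformly for bounded $R$. We also use
\begin{equation}\label{eq:norm}
0\le\|z+w\|-\|z\|-\frac{z\cdot w}{\|z\|}\le\frac{\|w\|^2}{2\|z\|}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:explicit}(1)}

Here $\EE G=-\nabla\Phi$, where $\Phi$ is the population loss. Put $q=R^2$ and $M_j(q)=\EE(qs^2-1)^j$. We use the Hermite expansion
\[
\EE_m[g_1(s)g_2(t)]=\sum_j\frac{m^j}{j!}\,\EE g_1^{(j)}(s)\,\EE g_2^{(j)}(t)
\]
and the heat equation, which gives $\EE f^{(2i)}(Rs)=A2^iM_6^{(i)}(q)$. Up to an additive constant,
\[
\frac{\Phi(m,q)}{A^2}=M_{12}(q)-2\sum_{i=0}^6\frac{4^i}{(2i)!}\,q^iM_6^{(i)}(q)\,M_6^{(i)}(1)\,m^{2i},
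\]
where
\[
M_6(q)=1-6q+45q^2-300q^3+1575q^4-5670q^5+10395q^6,\qquad M_6(1)=6040 .
\]
The derivatives of $M_6$ of orders $1,\dots,6$ at $q=1/5$ are exactly
\[
0.9984,\quad77.76,\quad2131.2,\quad51408,\quad816480,\quad7484400 .
\]
By Taylor's formula they are all positive for $q\ge1/5$. Also
\[
M_{12}'(1/5)=12\sum_{j=0}^{11}(-1)^{j+1}\binom{11}j\frac{(2j+1)!!}{5^j}=7035.36\ldots<12060<2M_6'(1/5)M_6(1).
\]
We conclude the following.
\begin{itemize}
\item We have $\partial_q\Phi(m,1/5)<0$ for all $m\in[-1,1]$.
\item For some $q_+>1$, we have $\partial_q\Phi(m,q_+)>0$ for all $m\in[-1,1]$. This is because $M_{12}$ has degree $12$ and the other terms have degree at most $6$.
\item For some $c_1>0$, we have $-\partial_m\Phi(m,q)\ge c_1m$ for all $m\ge0$ and $q\ge1/5$.
\end{itemize}

Take $\delta=c/n$ with $c$ small. Let $\tau$ be the first time that $R$ leaves $[5^{-1/2},\sqrt{q_+}+1]$. We claim that $\PP(\tau\le n^2)\to0$. As before, we may truncate $\psi$ at $B=n^{1/10}$. By \eqref{eq:norm}, the increment of $R$ lies between $\delta\,G\cdot x/R$ and
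\[
\delta\big(G\cdot x/R+c\psi^2/(2R)\big).
\]
After division by $\delta$, both bounds have mean $-\partial_R\Phi+O(c)+o(1)$ and sub-Gaussian norm $\lesssim B^2$. Apply Lemma~\ref{lem:band} to $-R$ for a thin band of radii just above $5^{-1/2}$, and to $R$ for a thin band starting at $\sqrt{q_+}$. The failure probability is $O(n^2e^{-c'n^{3/5}})$, which proves the claim.

It remains to check \eqref{eq:escape} up to time $\tau$. Let $G^\perp$ be the part of $G$ orthogonal to $x$. By Markov's inequality, $\delta|G\cdot x|\le R^2/2$ outside an event of probability $O(\delta^4)$. When this bound holds, the direction $x/R$ makes a spherical step along $G^\perp$ with step-size
\[
\frac{\delta}{R+\delta\,G\cdot x/R}=\frac\delta R+O(\delta^2|G\cdot x|).
\]
Furthermore $\EE[G^\perp\cdot v]=-(1-m^2)\,\partial_m\Phi/R\ge c_1m(1-m^2)/R$ for $m\ge0$. So \eqref{eq:step} gives \eqref{eq:escape} with $k=2$. Lemma~\ref{lem:escape}, applied with $\eps/2$, completes the proof. \qed

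\subsection{Proof of Proposition~\ref{prop:explicit}(2)}

Put $\bar\psi=\bar\Psi(f(t)-f(Rs),f'(Rs))$ and
\[
U(m,R)=\EE_m[\bar\psi\,t],\qquad V(m,R)=\EE_m[\bar\psi\,s].
\]
These functions are smooth on $(-1,1)\times(0,\infty)$, because the density of $(Rs,t)$ is smooth in $(m,R)$. As in Appendix~\ref{app:main}, they are the locally uniform limits of $\EE[G\cdot v]$ and $\EE[G\cdot x]/R$. Since $f$ is even, $U(0,R)=0$. Also $\partial_mU(0,R)=\EE_0[\bar\psi\,st^2]$. We will find $r_-\in(0,1)$ such that
\begin{equation}\label{eq:signs}
V(0,r_-)>0,\qquad V(0,R)\le-\tfrac12\ \text{ for large }R,\qquad\partial_mU(0,R)<0\ \text{ for all }R\ge r_- .
\end{equation}

\subsubsection{The drift of SGD-U without noise}
With $u=R^2s^2$, we have
\[
\bar\psi\,\sgn(s)=\sgn(u-1)\,\sgn\big(|t^2-1|-|u-1|\big).
\]
The points $t^2$, $1$ and $(2-t^2)_+$ divide the half-line $u\ge0$ into four intervals, of which the first may be empty. The middle point is $1$. On these intervals the right side equals $+1,-1,+1,-1$ in turn. Put $\lambda=1/(2R^2)$. The image of $|s|\gamma(s)\,ds$ under $s\mapsto u$ is $\sqrt{2/\pi}\,\lambda e^{-\lambda u}du$, so
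\begin{equation}\label{eq:cond}
\EE_0[\bar\psi\,s\mid t]=\sqrt{2/\pi}\,\big(1+2e^{-\lambda}-2e^{-\lambda t^2}-2e^{-\lambda(2-t^2)_+}\big).
\end{equation}
Thus $V(0,R)\to-\sqrt{2/\pi}$ as $R\to\infty$, and $V(0,R)\to\sqrt{2/\pi}\,(1-2\PP(t^2\ge2))>0$ as $R\to0$. Fix $r_-<1$ with $V(0,r_-)>0$.

Under the weight $t^2$, the variable $t^2$ has the law of $W\sim\chi^2_3$. So \eqref{eq:cond} gives
\[
\partial_mU(0,R)=\sqrt{2/\pi}\,\big(1+2e^{-\lambda}-2(1+2\lambda)^{-3/2}-2\EE e^{-\lambda(2-W)_+}\big).
\]
The density of $W$ is at most $(2\pi e)^{-1/2}<1/4$. Hence $\PP(W<2)<1/2$ and $\EE(2-W)_+<1/2$. The law of $(2-W)_+$ is therefore the average of a point mass at $0$ and a probability measure with mean below $1$. By Jensen's inequality,
\[
2\EE e^{-\lambda(2-W)_+}\ge1+e^{-\lambda}.
\]
The function $e^{-\lambda}(1+2\lambda)^{3/2}$ has maximum $3^{3/2}/e<1.92$, attained at $\lambda=1$. We obtain
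\[
\partial_mU(0,R)\le-0.08\sqrt{2/\pi}\,(1+R^{-2})^{-3/2}\qquad\text{for all }R>0 .
\]
This proves \eqref{eq:signs}, with margins that are uniform in $R\ge r_-$.

\subsubsection{Saturating rules and noise}
Let $f_1(s)=(s^2-1)^6$ and $m=0$. As $h\downarrow0$, the probabilities of $\{|f_1'(Rs)|\le h\}$ and $\{|f_1(t)-f_1(Rs)|\le h\}$ tend to zero uniformly in $R\ge r_-$. For the first event this holds because $Rs$ has uniformly bounded density. For the second it holds because $f_1(t)$ has no atoms and is independent of $s$. Off these events, $\bar\psi$ converges uniformly as $A\to\infty$ to its value for SGD-U without noise. Since $|\bar\psi|\le1$, both $V(0,R)$ and $\partial_mU(0,R)$ converge uniformly in $R\ge r_-$. So \eqref{eq:signs} holds for $A\ge A_0(\phi,\sigma)$.

\subsubsection{Confinement}
Fix $\eps,K,\beta$, and define $z_\ell$ and $h_\ell$ as in the proof of Lemma~\ref{lem:trap}. Now $z_\ell=z_{\ell-1}+h_\ell G_\ell$ exactly. Since $\|G_\ell\|\le\sqrt n$, both $\|z_\ell-x_\ell\|$ and $\|z_\ell-z_{\ell-1}\|$ are $O(n^{-1/2})$.

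Choose $r_+>1+4K/(1-\beta)$ with $V(0,r_+)\le-1/2$. By \eqref{eq:signs} and compactness, there is $m_*\in(0,\min(\eps,1/2))$ such that for $|m|\le m_*$,
\[
V(m,r_-)>0,\qquad V(m,r_+)<-\tfrac14,\qquad\partial_mU(m,R)<0\ \text{ for }R\in[r_-,r_++1].
\]
Put $u=r_-m_*/2$. For small $\alpha>0$, let $\tau$ be the first time that one of the conditions
\[
r_-+\alpha\le\|z_\ell\|\le r_++4\alpha,\qquad|z_\ell\cdot v|\le u+4\alpha
\]
fails. For large $n$ and $\ell<\tau$, we have $\|x_\ell\|\in[r_-,r_++1]$ and $|m_\ell|<m_*$.

Consider the four processes $-\|z_\ell\|$, $\|z_\ell\|$ and $\pm z_\ell\cdot v$. For each, take the band of width $4\alpha$ just inside its constraint. Within the band, \eqref{eq:norm} bounds the increment above by $h_\ell(d_\ell+\xi_\ell+o(1))$. Here $\xi_\ell$ is conditionally centered with bounded sub-Gaussian norm, and $d_\ell$ is respectively
\[
-V,\qquad V+\tfrac18,\qquad\pm U,
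\]
evaluated at $(m_{\ell-1},\|x_{\ell-1}\|)$. By the choice of $m_*$, and since $U(0,R)=0$, each $d_\ell$ is at most $-2\alpha$ on its band once $\alpha$ is small and $n$ is large. So \eqref{eq:band} holds for all four processes. They start below their bands except with probability $e^{-c'n}$. Lemma~\ref{lem:band} gives $\PP(\tau\le T)\le(4T+1)e^{-c'n}$, and taking $T=e^{cn}$ with $c$ small proves \eqref{eq:trap} with $\theta=1$. \qed

\begin{thebibliography}{99}

\bibitem{BS} D.~Barzilai and O.~Shamir, \emph{Limitations of SGD for multi-index models beyond statistical queries}, arXiv:2602.05704 (2026).

\bibitem{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. \textbf{22} (2021).

\bibitem{BGJ24} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{High-dimensional limit theorems for SGD: Effective dynamics and critical scaling}, Comm. Pure Appl. Math. \textbf{77} (2024).

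\bibitem{Bog} V.~I. Bogachev, \emph{Gaussian measures}, American Mathematical Society, 1998.

\bibitem{CM} S.~Chen and R.~Meka, \emph{Learning polynomials in few relevant dimensions}, COLT, 2020.

\bibitem{CWH} X.~Chen, Z.~S. Wu, and M.~Hong, \emph{Understanding gradient clipping in private SGD: A geometric perspective}, NeurIPS, 2020.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, \emph{Computational-statistical gaps in Gaussian single-index models}, COLT, 2024.

\bibitem{FDL} Y.~Fang, J.~Demmel, and J.~Lavaei, \emph{Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise}, arXiv:2602.13413 (2026).

\bibitem{GFJ} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, European Control Conference, 2015.

\bibitem{JJS} A.~Jagannath, T.~Jones-McCormick, and V.~Sarangian, \emph{High-dimensional limit theorems for SGD: Momentum and adaptive step-sizes}, arXiv:2511.03952 (2025).

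\bibitem{JMS} N.~Joshi, T.~Misiakiewicz, and N.~Srebro, \emph{On the complexity of learning sparse functions with statistical and gradient queries}, arXiv:2407.05622 (2024).

\bibitem{KHS} A.~Koloskova, H.~Hendrikx, and S.~U. Stich, \emph{Revisiting gradient clipping: Stochastic bias and tight convergence guarantees}, ICML, 2023.

\bibitem{LOSW} J.~D. Lee, K.~Oko, T.~Suzuki, and D.~Wu, \emph{Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit}, NeurIPS, 2024.

\bibitem{LK} A.~Lobanov and A.~Koloskova, \emph{Avoiding bias in clipped SGD for overparameterized models under generalized smoothness}, arXiv:2605.14800 (2026).

\bibitem{LVLL} N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien, \emph{Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence}, AISTATS, 2021.

\bibitem{MXAP} N.~Marshall, K.~L. Xiao, A.~Agarwala, and E.~Paquette, \emph{To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions}, preprint (2024).

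\bibitem{vNS} J.~von Neumann and I.~J. Schoenberg, \emph{Fourier integrals and metric geometry}, Trans. Amer. Math. Soc. \textbf{50} (1941), 226--251.

\bibitem{OD} F.~Orabona and R.~D'Orazio, \emph{New perspectives on the Polyak stepsize: Surrogate functions and negative results}, arXiv:2505.20219 (2025).

\bibitem{PMB} R.~Pascanu, T.~Mikolov, and Y.~Bengio, \emph{On the difficulty of training recurrent neural networks}, ICML, 2013.

\bibitem{SSTT} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta, \emph{Evading curse of dimensionality in unconstrained private GLMs via private gradient descent}, arXiv:2006.06783 (2020).

\bibitem{TME} K.~C. Tsiolis, A.~Mousavi-Hosseini, and M.~A. Erdogdu, \emph{From information to generative exponent: Learning rate induces phase transitions in SGD}, arXiv:2510.21020 (2025).

\bibitem{Ver} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

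\end{thebibliography}

\end{document}
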